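# Online Crowd Learning via Majority Voting: A Short Equilibrium Proof under Bounded Over-Reporting, and a Counterexample without the Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Yu, Huang, and Berry proposed a majority-voting mechanism that asks crowd workers for their private accuracy levels. Their main theorem states that reports within $\sigma_t=O(\sqrt{\ln t/t})$ of the truth form an $O(\sqrt{\ln T/T})$-approximate Bayesian Nash equilibrium. We give a short proof for all deviations that over-report by at most $\sigma_t$, with no limit on under-reporting. This includes the bounded misreports with which the authors explain their theorem. We assume that rewards are well defined, bounded, and computed from the other workers' reports. We also assume that workers infer nothing from the rewards and follow the intended effort rule whenever it is an equilibrium. With unrestricted deviations the theorem is false: for suitable accuracy distributions, claiming perfect accuracy gains a constant per slot. We prove the accompanying regret bound for truthful reports, and for nearly truthful reports under a Lipschitz distribution function. Finally, a modified mechanism with flat payments makes truthful reporting an exact equilibrium against all deviations.**

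## I. Introduction

### A. Motivations

A crowdsourcing platform that cannot check answers can still pay workers for agreeing with one another. The payment needed to induce effort depends on the workers' accuracy, which the platform may not know. Huang, Yu, Huang, and Berry [1] address this by collecting accuracy reports and drawing a random threshold. Only workers whose reports reach the threshold are offered a reward for matching the majority.

Their main result [1, Theorem 1] asserts that nearly truthful reporting is an approximate equilibrium. Their analysis involves a Fourier expression for the majority's accuracy, a four-term correction to the reward, and an effort guarantee with failure probability $t^{-4}$. The conference text contains no proofs. We have not seen its online appendix or the full journal version [2], so our comparisons and counterexamples concern [1] as printed.

The closest earlier work is by Liu and Chen [3], who elicit private costs. The uniform threshold, the estimation of each reward from the other workers' reports, and the positive correction all appear there. One difference matters: workers excluded by the threshold can still receive a bonus in [3], whereas they receive nothing in [1]. Random thresholds go back to Becker, DeGroot, and Marschak [4], and Karni [5] used them to elicit probabilities. Witkowski et al. [6] screen workers by quality using agreement payments that may be negative.

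We ask two questions:

- How little analysis does the equilibrium theorem need?
- Against which deviations does it hold?

### B. Key Contributions

- *A short proof for the original mechanism.* Under Assumptions 1 and 2 below, every nearly truthful profile is an $O(\sqrt{\ln T/T})$-equilibrium against deviations that over-report by at most $\sigma_t$ (Theorem 1). The accuracy distribution is arbitrary. The main observation is that a uniform threshold rarely separates two nearby numbers. The proof needs no Fourier formula, no exponential tail bound, and no formula for the correction, which may even be zero.
- *A counterexample to the unrestricted statement.* We do not prove the theorem against all deviations, because that statement is false (Proposition 2).
- *The regret bound.* We prove [1, Theorem 2] for truthful reports, and for nearly truthful reports when the distribution function is Lipschitz (Theorem 2). The latter bound can fail for distributions with atoms.
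- *A repair.* A modified mechanism that compensates excluded workers has an exact truthful equilibrium (Theorem 3).

Sections II and III describe the model and the mechanism. Section IV treats the workers and Section V the platform. Section VI gives an example, and Section VII concludes.

## II. Model

### A. Workers' Decisions and Payoffs

*1) Workers and Tasks:* There are $N\ge2$ workers, who share one binary task in each slot $t=1,\dots,T$. Write $\ell=p^{\rm low}$ and $h=p^{\rm high}$, where $\frac12<\ell<h<1$, and put
$$n=N-1,\qquad L=1-h<\tfrac12,\qquad \gamma=\ell-\tfrac12 .$$
Without effort, worker $i$'s estimate is correct with probability $\ell$. At cost $c>0$, he can raise this to his private accuracy $p_{i,t}$. The accuracies are i.i.d. on $[h,1]$, with distribution $F$ and mean $\mu$. Errors are independent given accuracies and efforts. A worker submits either his estimate or its opposite as his vote.

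*2) Worker Payoff:* Worker $i$ receives $R_{i,t}$ if he matches the majority of the other $n$ votes, or if those votes tie. His payoff $u_{i,t}$ is his expected reward minus his effort cost.

Suppose the other votes err independently, and let $S$ be the number of correct ones minus the number of incorrect ones. A vote of accuracy $q$ is rewarded with probability
$$M(q)=q\Pr(S\ge0)+(1-q)\Pr(S\le0)=\frac{1+\Pr(S=0)}2+a\left(q-\tfrac12\right),\tag{1}$$
where $a=\mathbb E[\operatorname{sgn}S]$.

Correcting one vote raises $\operatorname{sgn}S$ by an amount between $0$ and $2$. Hence $a$ is nondecreasing and $2$-Lipschitz in each voter's accuracy. Let $A(m)$ be its value when all $n$ accuracies equal $m$. Then $A$ is nondecreasing and $2n$-Lipschitz. For $\frac12<m<1$ we have $0<A(m)<1$, because each attainable value $s>0$ of $S$ is more likely than $-s$, and all votes can be wrong.

### B. Interactions between Workers and Platform

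In Period I of a slot, worker $i$ privately reports an accuracy $r_{i,t}\in[h,1]$. Silence counts as the report $\ell$. In Period II the platform sets rewards. In Period III the workers choose their efforts and votes.

Let $\omega_t=\sqrt{\ln(t+1)/t}$, and fix any nonnegative sequence $\sigma_t=O(\omega_t)$. Since
$$\frac1T\sum_{t\le T}\omega_t\le2\omega_T,\tag{2}$$
the averages $\bar\sigma_t=\frac1t\sum_{\tau\le t}\sigma_\tau$ are also $O(\omega_t)$. Implied constants may depend on the fixed model parameters, including $N$ and $F$.

A reporting profile is *nearly truthful* if each worker's reports depend only on his own accuracies and private randomness, and
$$|r_{i,t}-p_{i,t}|\le\sigma_t\quad\text{for all }i,t.\tag{3}$$
This is condition (15) of [1]. A deviation may use everything the deviator has observed.

**Definition 1.** *A profile is an $\epsilon$-Bayesian Nash equilibrium ($\epsilon$-BNE) against a class of deviations if no unilateral deviation in that class raises the deviator's value of $\frac1T\sum_t\mathbb E[u_{i,t}]$ by more than $\epsilon$.*

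Rewards respond to a deviation as the mechanism prescribes. If rewards and votes were both held fixed, reports would not affect payoffs and every profile would be an equilibrium. The formal definition in [1] allows all deviations. The explanation following its Theorem 1 bounds the gain when every misreport is at most $\sigma_t$. We settle both readings.

## III. Online Crowd Learning Mechanism

**Mechanism 1** (from [1]). In each slot $t$:

1. Collect the reports.
2. Draw a threshold $\theta=\theta_t$ uniformly from $[h,1]$, independently of everything so far.
3. If $r_{i,t}<\theta$, worker $i$ is *excluded* and $R_{i,t}=0$. Otherwise he is *admitted* and
$$R_{i,t}=\frac{c}{(2P_{i,t}-1)(\theta-\frac12)-\gamma}+\delta_t,\qquad\delta_t\ge0.\tag{4}$$

Here $P_{i,t}$ is the estimated probability that the other workers' majority is correct. To define it, put
$$g_\theta(x)=\begin{cases}\ell,&x<\theta,\\ \min\{x,1\},&x\ge\theta.\end{cases}$$
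The platform considers $n$ independent voters. Each has accuracy $g_\theta(r)$, with $r$ drawn from the other workers' reports so far. Each such voter is therefore correct with probability
$$\tilde m_{i,t}=\frac1{nt}\sum_{j\ne i}\sum_{\tau\le t}g_\theta(r_{j,\tau}),$$
and $P_{i,t}$ is the probability that more than half are correct.¹ Thus $2P_{i,t}-1\le A(\tilde m_{i,t})$.

The next two assumptions make explicit how we read the model of [1].

**Assumption 1** (Rewards; cf. [1, Problem 1 and footnote 10]). *The denominator in (4) is positive. Rewards are at most a constant $R^{\max}$ that does not depend on the unknown $F$. The amount offered to an admitted worker does not depend on his own reports.*

For an admitted worker, (4) then gives
$$\frac c{R_{i,t}}\le A(\tilde m_{i,t})\left(\theta-\tfrac12\right)-\gamma\le1-\ell<\tfrac12.\tag{5}$$

The *threshold rule* is the intended behavior in Period III: everyone submits his estimate, and exactly the admitted workers exert effort.

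**Assumption 2** (Period III; cf. [1, footnotes 6 and 7]). *A worker knows $F$ and $\theta$, takes the rewards as given, and infers nothing from them about others' reports. He regards the other workers' current pairs $(p_{j,t},r_{j,t})$ as independent, with $p_{j,t}\sim F$ and with (3) satisfied. Workers follow the threshold rule whenever it is an equilibrium of Period III. Otherwise their behavior is arbitrary.*

We do not assume that the threshold rule is an equilibrium. Proposition 1 proves that it usually is.

¹ We follow the verbal definition in [1], where a tie is not a majority. Counting ties with weight one half changes nothing below. For odd $N$, the Fourier expression [1, (10)] instead counts ties as correct. Proposition 1 does not cover that variant, though Theorem 1 holds for it if the threshold rule is imposed.

## IV. Worker Decisions

### A. Effort Exertion and Solution Reporting

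If $x\le y$ are fixed before $\theta$ is drawn, then
$$\Pr(x<\theta\le y)\le\frac{y-x}L,\qquad \mathbb E_\theta\big[g_\theta(y)-g_\theta(x)\big]\le\frac{y-x}L.\tag{6}$$
The first bound is immediate. The second follows from $L<\frac12$ and
$$0\le g_\theta(y)-g_\theta(x)\le y-x+\tfrac12\mathbb 1\{x<\theta\le y\}.$$

**Proposition 1.** *Under Assumptions 1 and 2, suppose all reports satisfy $r_{j,\tau}\le p_{j,\tau}+\sigma_\tau$. Then the threshold rule is an equilibrium in slot $t$ with probability at least $1-\eta_t$, where $\eta_t=O(\omega_t)$ does not depend on the reporting strategies.*

*Proof.* An excluded worker has no reward, so the rule is optimal for him. Consider an admitted worker $i$, and let
$$m=\int g_\theta(z-\sigma_t)\,dF(z)\in[\ell,\mu].$$
He believes that any other worker with $p_{j,t}-\sigma_t\ge\theta$ is admitted. If the others follow the rule, he therefore assigns each of their votes an accuracy of at least $m$, so $a\ge A(m)>0$. By (1), reversing his estimate never helps, and effort is optimal if
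$$a(p_{i,t}-\ell)\ge c/R_{i,t}.\tag{7}$$

Suppose $\mu<1$, and put $\kappa=\gamma(1-A(\mu))>0$. Admission implies $p_{i,t}\ge\theta-\sigma_t$. By (5),
$$\begin{aligned}a(p_{i,t}-\ell)-\frac c{R_{i,t}}&\ge A(m)(\theta-\ell)-\sigma_t-A(\tilde m_{i,t})\left(\theta-\tfrac12\right)+\gamma\\&=\gamma\big(1-A(m)\big)-\sigma_t-\left(\theta-\tfrac12\right)\big(A(\tilde m_{i,t})-A(m)\big)\\&\ge\kappa-\sigma_t-n(\tilde m_{i,t}-m)^+.\end{aligned}\tag{8}$$

As $g_\theta$ is nondecreasing, $\tilde m_{i,t}$ is at most the average of the $nt$ numbers $g_\theta(p_{j,\tau}+\sigma_\tau)$. We pass from this average to $m$ in three steps, bounding the expected absolute change each time.

- Removing the shifts $\sigma_\tau$ costs at most $\bar\sigma_t/L$, by (6).
- Replacing the resulting average by $\int g_\theta\,dF$ costs at most $1/\sqrt{nt}$. Indeed, given $\theta$, its terms are i.i.d. with that mean and with variance at most $1$.
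- Shifting the argument of the integrand by $-\sigma_t$ costs at most $\sigma_t/L$, by (6).

Apply Markov's inequality to $\sigma_t+n(\tilde m_{i,t}-m)^+$ and sum over workers. By (8), condition (7) fails for some admitted worker with probability at most
$$\eta_t=\frac N\kappa\left(\sigma_t+\frac{n(\sigma_t+\bar\sigma_t)}L+\sqrt{\frac nt}\right)=O(\omega_t).$$

If $\mu=1$, all accuracies equal $1$. Whenever $\theta\le1-\sigma_t$ we have $m=a=1$, and (7) follows from (5). So $\eta_t=\sigma_t/L$ suffices. ∎

This failure probability is larger than the $t^{-4}$ stated in [1, Proposition 1], but it is all that the main theorem needs.

### B. Accuracy Reporting

**Theorem 1.** *Under Assumptions 1 and 2, and for every $F$, every nearly truthful profile in Mechanism 1 is an $\epsilon_T$-BNE against all deviations satisfying $r'_{i,t}\le p_{i,t}+\sigma_t$ in every slot, where*
$$\epsilon_T=\frac{2(R^{\max}+c)}T\sum_{t\le T}\left(\frac{\sigma_t}L+\eta_t\right)=O\left(\sqrt{\frac{\ln T}T}\right).$$

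*Proof.* Run the mechanism with and without worker $i$'s deviation, using the same accuracies, thresholds, and reports of the other workers. Call slot $t$ *good* if the threshold rule is played in both runs and
$$\theta_t\notin(p_{i,t}-\sigma_t,\;p_{i,t}+\sigma_t].$$
By Proposition 1 and (6), the slot fails to be good with probability at most $2\eta_t+2\sigma_t/L$.

The deviation gains nothing in a good slot:

- *If the deviator is excluded,* he gets zero. Without deviating he gets either zero or at least $R_{i,t}/2-c\ge0$, by (1) and (5).
- *If the deviator is admitted,* then $\theta_t\le p_{i,t}+\sigma_t$, and hence $\theta_t\le p_{i,t}-\sigma_t$. So he is admitted in both runs. His reward and everyone's actions coincide, and so do his payoffs.

In any other slot he gains at most $R^{\max}+c$. Averaging over $t$ and using (2) finishes the proof. ∎

The theorem applies in particular to truthful reporting. Its constant can be large when $\kappa$ is small. If the threshold rule is imposed as part of the model, the same proof works with $\eta_t=0$.

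### C. Unrestricted Over-Reporting

Admission is valuable even to a worker who exerts no effort. This is why the restriction on deviations cannot be dropped.

**Proposition 2.** *Under Assumption 1, suppose $d=(\mu-h)/L$ satisfies $d<c/R^{\max}$. Take any profile satisfying (3), with any behavior in Period III. Each worker has a deviation that raises his average payoff by at least*
$$c-R^{\max}d-R^{\max}\bar\sigma_T/L.$$
*This tends to a positive constant, so no such profile is an $o(1)$-BNE against all deviations.*

*Proof.* Under (3), the worker is admitted in slot $t$ with probability at most $d+\sigma_t/L$. His average payoff is thus at most $R^{\max}(d+\bar\sigma_T/L)$.

Let him instead always report $1$, exert no effort, and reverse his estimate with probability $\frac12$. He is always admitted, and his vote is a fair coin independent of the other votes. Whatever the others do, he earns at least $R_{i,t}/2>c$ per slot, by (5). ∎

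The condition on $d$ holds whenever $F$ puts enough mass near $h$. This includes distributions with a smooth positive density on all of $[h,1]$.

Forcing everyone to follow the threshold rule does not help. Reporting $1$ then earns at least $R_{i,t}/2-c\ge c\gamma/(1-\ell)$ per slot, and the same argument applies once $R^{\max}d<c\gamma/(1-\ell)$.

## V. Platform's Reward Design

### A. Regret

The platform estimates $F(z)=\Pr(p_{i,t}<z)$ by
$$\tilde F_T(z)=\frac1{NT}\sum_{i,t}\mathbb 1\{r_{i,t}<z\}.$$
Its regret is $D_T=\sup_{z\in[h,1]}|\tilde F_T(z)-F(z)|$.

We use two standard inequalities, valid for all $u>0$. By Hoeffding's inequality [7], an average of $k$ independent $[0,1]$-valued variables exceeds its mean by $u$ with probability at most $e^{-2ku^2}$, and likewise for the lower tail. By Massart's inequality [8], the empirical distribution function of $k$ i.i.d. samples is uniformly within $u$ of the true one with probability at least $1-2e^{-2ku^2}$.

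**Theorem 2.** *Suppose that either (a) reports are truthful, or (b) reports satisfy (3) and $F$ is $\lambda$-Lipschitz on $\mathbb R$. For every $\psi\in(0,1]$, with probability at least $1-\psi$,*
$$D_T\le\sqrt{\frac{\ln(2/\psi)}{2NT}}+O\left(\sqrt{\frac{\ln T}T}\right).$$
*In case (a), the second term can be omitted.*

*Proof.* Case (a) is Massart's inequality. For (b), define
$$U^\pm(z)=\frac1{NT}\sum_{i,t}\mathbb 1\{p_{i,t}<z\pm\sigma_t\}.$$
Then $U^-\le\tilde F_T\le U^+$ and $|\mathbb EU^\pm(z)-F(z)|\le\lambda\bar\sigma_T$.

Let $z_k=h+kL/T$ and $u=\sqrt{\ln(2T/\psi)/(2NT)}$. By Hoeffding's inequality and a union bound, with probability at least $1-\psi$ we have
$$U^+(z_k)\le\mathbb EU^+(z_k)+u,\qquad U^-(z_{k-1})\ge\mathbb EU^-(z_{k-1})-u$$
for all $k=1,\dots,T$. Monotonicity on each interval $[z_{k-1},z_k]$ gives $D_T\le u+\lambda(\bar\sigma_T+L/T)$. Finally,
$$u\le\sqrt{\frac{\ln(2/\psi)}{2NT}}+\sqrt{\frac{\ln T}{2NT}}.\qquad∎$$

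Case (b) needs some regularity, although [1] states none. Suppose every accuracy equals $z_0\in(h,1)$ and workers report $\max\{z_0-\sigma_t,h\}$, with $\sigma_t>0$. For $z$ just below $z_0$, we have $\tilde F_T(z)=1$ and $F(z)=0$. Hence $D_T=1$ for every $T$.

### B. An Exactly Truthful Reward

Proposition 2 suggests paying excluded workers, as Liu and Chen do [3]. Following the idea of [4], [5], we pay them what an admitted worker of accuracy $\theta$ would earn. Such flat payments lie outside the reward class of [1].

**Mechanism 2.** Collect reports and draw $\theta$ as before. For each worker $i$:

1. Compute the function $M_i$ in (1), and its slope $a_i$, for other votes of accuracies $g_\theta(r_{j,t})$, $j\ne i$.
2. If he is admitted, offer $R_i=c/\big(a_i(h-\ell)\big)$ for matching the majority.
3. If he is excluded, pay him $R_iM_i(\theta)-c$, whatever his vote.

Since $a_i\ge A(\ell)>0$, all payments are at most $c/\big(A(\ell)(h-\ell)\big)$. They are nonnegative because
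$$R_iM_i(q)-c\ge R_iM_i(\ell)\quad\text{for all }q\in[h,1].\tag{9}$$

**Theorem 3.** *In Mechanism 2, for every $F$ and $T$, truthful reporting together with the threshold rule is an exact BNE against all deviations in reports, efforts, and votes. A unilateral report $r\in[h,1]$ by a worker of accuracy $p$ lowers his expected payoff in that slot by at least*
$$\frac{c(r-p)^2}{2L(h-\ell)}.$$

*Proof.* Let the others follow the stated strategy, and condition on all accuracies and on $\theta$. Then $M_i$ is worker $i$'s true matching probability. Neither $M_i$ nor $R_i$ depends on his present or past actions.

If he is admitted, (1) and (9) show that his best payoff is $R_iM_i(p)-c$. If he is excluded, his best payoff is $R_iM_i(\theta)-c$. The threshold rule attains both.

The first payoff minus the second is $c(p-\theta)/(h-\ell)$, so a truthful report selects the larger for every $\theta$. The report $r$ selects the smaller when $\theta$ lies strictly between $p$ and $r$. Integrating $c|p-\theta|/(h-\ell)$ over this interval, with density $1/L$, gives the stated loss. ∎

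This proof uses neither Assumption 1 nor Assumption 2. At this equilibrium, Theorem 2(a) bounds the regret for every $F$.

## VI. Numerical Example

Take $N=4$, $c=1$, $\ell=0.6$, and $h=0.9$. No ties occur, and $A(\ell)=0.296$. The denominator in (4) is always at least $0.296\cdot0.4-0.1=0.0184$. Assumption 1 therefore holds with $R^{\max}=60$ for any report-independent corrections $\delta_t\in[0,5]$.

Let $F$ be uniform on $[0.9,0.902]$, so that $d=0.01$. In Mechanism 1, a nearly truthful worker earns at most $0.6+o(1)$ per slot on average. By claiming perfect accuracy and voting at random, he earns more than $1$. In Mechanism 2, truthful reporting is an exact equilibrium and no payment exceeds $11.3$.

## VII. Conclusion

Under Assumptions 1 and 2, and with over-reporting limited to $\sigma_t$, the equilibrium theorem of [1] follows from Markov's inequality and a comparison of two runs that share their thresholds. With unrestricted over-reporting it fails, because a worker profits from admission even without effort. A modified mechanism that compensates excluded workers removes this incentive and has an exact truthful equilibrium. We make no claim about uniqueness of equilibrium or resistance to collusion.
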